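\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sy}{\mathcal{G}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ave}{Ave}

\title{\bf On the computing of deep points from inexact data:\\[1ex]
sharp worst-case bounds for Tukey's halfspace depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\sc Summary}\end{center}

Suppose that $n$ observations in $\R^p$, $n>p\ge2$, are recorded with errors of size at most $\delta$. We determine the largest $k$ for which an estimator based on the recorded data approaches, as $\delta\to0$, the region of halfspace depth at least $k/n$ of the true data, uniformly over data sets in general position in a fixed ball. The answer is $\lceil n/(p(p+1))\rceil$ for affine equivariant estimators, among which the Tukey median is optimal. It is $\lceil 2n/(p^2+p+2)\rceil$ for arbitrary estimators, and $\lceil n/\lfloor (p+2)^2/4\rfloor\rceil$ for estimators that may also use $\delta$. At these levels an error of at most $2\cdot9^p\delta$ is attainable for every $n$. One level higher, the worst-case error does not tend to zero. The three exact values are also obtained when the maximum depth of the true data is known to be at least a given number, over the whole range that general position allows. The main tool is a Helly-type theorem for neighbourhoods of intersections of convex sets.

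\medskip
{\small\noindent{\bf\itshape Key words:} Data depth; Tukey median; maximum halfspace depth; general position; measurement error; Helly's theorem}

\medskip
{\small\noindent{\bf Mathematics Subject Classification Codes:} 62H12; 62G35; 52A35}

\section{Introduction}

Suppose that each value in a univariate sample is recorded with an error of at most $\delta$, for instance because it is rounded. Then every order statistic changes by at most $\delta$. The median of the recorded values is therefore within $\delta$ of the true sample median, whatever the data are.

For a data set $\X=(X_1,\dots,X_n)$ in $\R^p$, the role of the ranks is taken by the halfspace depth of \citet{Tuk}. Like \citet{DG}, we use its integer valued version
\[
D(x,\X)=\min_{\|u\|=1}\#\{i: u^\top X_i\le u^\top x\}.
\]
Write $\D_k(\X)=\{x: D(x,\X)\ge k\}$ for the depth regions, $\kappa^*(\X)$ for the maximum depth, and $\M(\X)$ for the region where it is attained. The Tukey median is the centroid $T^*(\X)=\Ave\M(\X)$. It is affine equivariant, and its robustness comes from its depth: a point of depth $k$ stays in the convex hull of the data after any $k-1$ observations are discarded.

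The range of the maximum depth is known. A data set is \emph{in general position} if no $p+1$ of its observations lie on a hyperplane, and then
\begin{equation}\label{range}
\Big\lceil\frac{n}{p+1}\Big\rceil\le\kappa^*(\X)\le\Big\lfloor\frac{n-p+2}{2}\Big\rfloor .
\end{equation}
The lower bound is the centerpoint theorem \citep{Rado,DG} and holds for all data sets. The upper bound was obtained by \citet{LLZ} in order to shorten the search for $\kappa^*$ when $T^*$ is computed. They also related $\kappa^*$ to the dimension of $\M$, which was studied further by \citet{PLN}. For exact algorithms, see \citet{RR}, \citet{CHJ} and \citet{FLMN}.

These bounds and algorithms concern the data handed to the computer. How much of the depth in \eqref{range} can be secured for the \emph{true} data, when they are known only up to a small error?

Some of it is lost already in the plane. Let $n$ be a multiple of four, and let half of the observations be recorded as $(0,0)$ and half as $(1,0)$. The first cluster may in truth be divided equally between $(0,\varepsilon)$ and $(0,-\varepsilon)$. In that case $(1,0)$ is the only point of depth above $n/4$. If the second cluster is the divided one, the only such point is $(0,0)$. Hence no estimator can be sure to come near a point of depth above $n/4$, however small $\varepsilon$ is, although $\kappa^*=n/2$ in both cases.

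In this paper we answer the question exactly, in the worst case, for all $n>p\ge2$. We say that an estimator \emph{recovers} depth $k$ if its distance to $\D_k$ of the true data tends to zero with $\delta$, uniformly over true data in general position in a fixed ball and over all errors of size at most $\delta$. The answer depends on the class of estimators.

\begin{center}
\begin{tabular}{lll}
\toprule
Estimators & Largest recoverable depth & Error attained\\
\midrule
affine equivariant, $\delta$ unknown & $\lceil n/(p(p+1))\rceil$ & $\delta$\\
arbitrary, $\delta$ unknown & $\lceil 2n/(p^2+p+2)\rceil$ & $9^p\delta$\\
arbitrary, $\delta$ known & $\lceil n/\lfloor(p+2)^2/4\rfloor\rceil$ & $2\cdot9^p\delta$\\
\bottomrule
\end{tabular}
\end{center}

For large $p$, the centerpoint fraction $1/(p+1)$ is thus replaced by about $1/p^2$, $2/p^2$ and $4/p^2$. The Tukey median attains the first value. Giving up affine equivariance roughly doubles the depth, and knowing the precision doubles it again. We also find the three exact values under the assumption $\kappa^*\ge\kappa$, for every $\kappa$ up to the bound of \citet{LLZ}. Even when the true data attain that bound, no estimator recovers more than $\lceil n/(2p)\rceil$, and the affine equivariant value does not improve at all.

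The order $n/p^2$ can be attained with Helly's theorem alone. For the second and third exact values we prove a refinement of it, Theorem \ref{helly}, which concerns neighbourhoods of intersections of convex sets. The closest earlier result that we know is the finiteness principle for Lipschitz selections of \citet{Shv} and \citet{FS}. Applied to convex hulls of subsamples, it gives an error proportional to $\delta$ at depth $\lceil n/2^p\rceil$. This covers the last two rows of the table for $p=2$, while for $p\ge3$ our denominators are smaller, and quadratic in $p$. We do not use that principle.

Two other lines of work are related. \citet{MV} studied the continuity of depth regions and deepest points at a fixed distribution under regularity conditions, whereas our statements are uniform in the data. Depth of order $n/p^2$ is also what the fast algorithm of \citet{CEMST} delivers. There the loss is accepted for the sake of speed, while here it cannot be avoided at any computing cost.

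Section \ref{upper} defines the problem and proves the upper bounds. Section \ref{tukey} examines the Tukey median of the recorded data. Section \ref{better} proves the Helly-type theorem and attains the other two bounds. Section \ref{end} contains some concluding remarks.

\section{The upper bounds for the recoverable depth}\label{upper}

Throughout, $n>p\ge2$. Observations may coincide unless general position is assumed. We write $B$ for the closed Euclidean unit ball and $e_1,\dots,e_p$ for the standard basis. The distance to the empty set is $+\infty$. The true data are denoted by $\X$, the recorded data by $\Y=(Y_1,\dots,Y_n)$, and
\[
d(\X,\Y)=\max_i\|X_i-Y_i\|.
\]

For $A\subseteq\{1,\dots,n\}$, let $H_A(\X)=\conv\{X_i:i\notin A\}$. A point $x$ lies outside $H_A(\X)$ exactly when some closed halfspace with $x$ on its boundary contains no $X_i$ with $i\notin A$. This gives the familiar representation
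\begin{equation}\label{rep}
\D_k(\X)=\bigcap_{|A|\le k-1}H_A(\X).
\end{equation}
Using the same convex weights for both data sets, we also have
\begin{equation}\label{move}
H_A(\Y)\subseteq H_A(\X)+d(\X,\Y)B .
\end{equation}

For an integer $1\le\kappa\le\lfloor(n-p+2)/2\rfloor$, let $\Cl_\kappa$ be the class of data sets in general position with $\kappa^*\ge\kappa$. Note that $2\kappa\le n$. If $\kappa\le\lceil n/(p+1)\rceil$, then $\Cl_\kappa$ contains every data set in general position. An estimator is any map $T(\Y,\delta)\in\R^p$, and its worst-case error at depth $k$ is
\[
\omega_k(\delta)=\sup\Big\{\dist\big(T(\Y,\delta),\D_k(\X)\big):\ \X\in\Cl_\kappa,\ \max_i\|X_i\|\le2,\ d(\X,\Y)\le\delta\Big\}.
\]
We say that $T$ \emph{recovers depth $k$ on $\Cl_\kappa$} if $\omega_k(\delta)\to0$ as $\delta\to0$. The radius $2$ only fixes the scale. For every positive integer $\kappa$, define
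\begin{gather*}
k_1=\Big\lceil\frac{n}{p(p+1)}\Big\rceil,\qquad
k_2(\kappa)=\max\Big\{\Big\lceil\frac{\kappa}{p}\Big\rceil,\Big\lceil\frac{2n}{p^2+p+2}\Big\rceil\Big\},\\
k_3(\kappa)=\min_{2\le L\le p+1}\Big\lceil\frac{\max\{\kappa,\,n/L\}}{p+2-L}\Big\rceil,
\end{gather*}
where $L$ runs over integers. Since $\max_L L(p+2-L)=\lfloor(p+2)^2/4\rfloor$, these are the three numbers in the table when $\kappa\le\lceil n/(p+1)\rceil$.

\begin{theorem}\label{neg}
Let $1\le\kappa\le\lfloor(n-p+2)/2\rfloor$, and suppose that $T$ recovers depth $k$ on $\Cl_\kappa$. Then
\[
k\le
\begin{cases}
k_1, & \text{if $T$ depends on $\Y$ only and is affine equivariant},\\
k_2(\kappa), & \text{if $T$ depends on $\Y$ only},\\
k_3(\kappa), & \text{in every case}.
\end{cases}
\]
\end{theorem}

The idea is to record the data as $L$ clusters at affinely independent points. The remaining $p+1-L$ dimensions leave room to split any one cluster into $p+2-L$ pieces without being noticed. This pushes the deep points onto the opposite face of the simplex spanned by the clusters. Two lemmas make this precise while keeping the true data in $\Cl_\kappa$. The first adapts the alternating moment curve configuration that goes back to \citet{Gale}; see also \citet{BPS} for data sets attaining the upper bound in \eqref{range}.

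\begin{lemma}\label{gale}
Let $1\le\kappa\le\lfloor(n-p+2)/2\rfloor$. Suppose that all observations of $\Z$ lie at vertices of a $p$-dimensional simplex, and at least $\kappa$ of them lie at the same vertex. Then $\Z$ is a limit of data sets in $\Cl_\kappa$.
\end{lemma}

\begin{proof}
For $\kappa=1$ this only says that general position is dense. Let $\kappa\ge2$, and take the given vertex as the origin. Set aside $\kappa$ observations at $0$, and select $\kappa+p-2$ of the others. It suffices to perturb these $2\kappa+p-2$ observations into general position so that $0$ has depth at least $\kappa$ with respect to them. The rest can then be perturbed into general position one at a time, and including them does not lower the depth.

The selected observations lie on $p$ rays from $0$ whose directions $a_1,\dots,a_p$ form a basis. Moving them slightly, we may assume that none is at $0$. We may also assume that every ray is occupied. Indeed, there are at least $p$ selected observations, so if ray $j$ is empty, some ray $l$ holds at least two. Replace $a_j$ by $a_l+\eta a_j$ with $\eta>0$ small, and move one of the two onto this new ray. Let $b_j\ge1$ now be the number of selected observations on ray $j$.

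Put $N=2\kappa+p-3$. Divide $1,\dots,N$ into consecutive blocks of lengths $2b_1-1,\dots,2b_{p-1}-1,2b_p$, and let $i_j$ be the first index of block $j$. With $\gamma(t)=(1,t,\dots,t^{p-1})^\top$, let $\Lambda$ be the invertible matrix such that $(-1)^{i_j}\Lambda\gamma(j)=a_j$ for all $j$. Choose $t_1<\dots<t_N$ with $t_i$ close to $j$ for $i$ in block $j$, and put
\[
g_i=(-1)^i\Lambda\gamma(t_i).
\]
The $b_j$ vectors in odd positions of block $j$ are as close to $a_j$ as we wish. Move the observations on ray $j$ to nearby positive multiples of these vectors, one to each. Exactly $\kappa-1$ vectors $g_i$ remain. Move $\kappa-1$ of the observations that were set aside to small positive multiples of them, and leave the last one at $0$.

Let $u\ne0$. The polynomial $\phi(t)=u^\top\Lambda\gamma(t)$ is nonzero and has degree at most $p-1$. Suppose that at most $\kappa-2$ indices satisfy $u^\top g_i\le0$. Then at least $N-1-2(\kappa-2)=p$ pairs $(i,i+1)$ have both $u^\top g_i>0$ and $u^\top g_{i+1}>0$. Each such pair gives a zero of $\phi$ in $(t_i,t_{i+1})$, which is impossible. Counting the observation at $0$, we conclude that $0$ has depth at least $\kappa$.

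Finally, any $p$ of the $g_i$ are linearly independent. So no hyperplane contains $0$ and $p$ of the points $s_ig_i$, where $s_i>0$ are the multiples chosen above. A hyperplane contains $p+1$ of the points $s_ig_i$ only if $\sum c_i/s_i=0$, where $\sum c_ig_i=0$ is the linear relation between their directions. A small change of the $s_i$ avoids these finitely many equations and does not affect the depth of $0$.
\end{proof}

\begin{lemma}\label{split}
Let $\kappa$ be as in Lemma \ref{gale}, let $f\ge1$ be an integer, and let $v_1,\dots,v_L$ be affinely independent, $2\le L\le p+1$. Suppose that all observations of $\Z$ lie at these points, at most $(p+2-L)f$ of them at $v_1$, and at least $\kappa$ of them at one of the other points. Then for every $\eta>0$ there is $\X\in\Cl_\kappa$ with
\[
d(\X,\Z)\le\eta\qquad\text{and}\qquad\D_{f+1}(\X)\subseteq\conv\{v_2,\dots,v_L\}+\eta B .
\]
\end{lemma}

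\begin{proof}
Choose $p+2-L$ points within $\eta/2$ of $v_1$ which, together with $v_2,\dots,v_L$, are the vertices of a $p$-dimensional simplex. Distribute the observations at $v_1$ among the new points, at most $f$ to each, and call the result $\Z'$. The facet opposite to a new point contains all but at most $f$ observations of $\Z'$, and the intersection of these facets is $\conv\{v_2,\dots,v_L\}$.

By Lemma \ref{gale}, for any $0<\eta'\le\eta/2$ there is $\X\in\Cl_\kappa$ with $d(\X,\Z')\le\eta'$. By \eqref{rep} and \eqref{move}, every point of $\D_{f+1}(\X)$ is within $\eta'$ of each of those facets. By compactness, it is within $\eta$ of their intersection when $\eta'$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
We treat the three cases in parts (I)--(III). In each part $f$ denotes the claimed bound. Since the depth regions are nested, it suffices to show that $\omega=\omega_{f+1}$ does not tend to zero.

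\medskip
{\bf(I)} \emph{$T$ is affine equivariant, and $f=k_1$.} Distribute the observations as evenly as possible among the vertices of a $p$-dimensional simplex. The value of $T$ at this data set has a barycentric coordinate of at least $1/(p+1)$. For $0<\varepsilon<1$, apply an affine map that sends the corresponding vertex to $e_1$ and the others to $0,\varepsilon e_2,\dots,\varepsilon e_p$. Call the image $\Y$. By equivariance, the first coordinate of $T(\Y)$ is at least $1/(p+1)$.

Let $\Z$ arise from $\Y$ by moving to $0$ every observation that is not at $e_1$. It has at most $\lceil n/(p+1)\rceil\le pf$ observations at $e_1$, and at least $\lfloor n/2\rfloor\ge\kappa$ at $0$. Lemma \ref{split} with $L=2$ and $\eta=\varepsilon$ gives $\X\in\Cl_\kappa$ with $d(\X,\Y)\le2\varepsilon$ and $\D_{f+1}(\X)\subseteq\varepsilon B$. Hence $\omega(2\varepsilon)\ge1/(p+1)-\varepsilon$.

\medskip
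{\bf(II)} \emph{$T$ depends on $\Y$ only, and $f=k_2(\kappa)$.} Put $h=p(p+1)/2+1$, so that $pf\ge\kappa$ and $hf\ge n$. Let $m_1=\min\{pf,n-\kappa\}$. Then $m_1\ge\kappa$ and, because $h-p\ge p$,
\[
\kappa\le n-m_1=\max\{n-pf,\kappa\}\le(h-p)f=\big((p-1)+(p-2)+\dots+1\big)f+f .
\]
So we can write $n=m_0+m_1+\dots+m_p$ with integers $0\le m_0\le f$ and $0\le m_q\le(p+1-q)f$ for $1\le q\le p$.

Suppose that $\omega(\delta)\to0$. Choose successively $1=\varepsilon_1>\varepsilon_2>\dots>\varepsilon_{p+1}>0$ with
\begin{equation}\label{scales}
\omega(2\varepsilon_{q+1})+\varepsilon_{q+1}<\frac{\varepsilon_q}{2p},\qquad q=1,\dots,p.
\end{equation}
Let $\Y$ have $m_0$ observations at $0$ and $m_q$ at $\varepsilon_qe_q$, and write $T(\Y)=(y_1,\dots,y_p)^\top$.

Fix $q\in\{1,\dots,p\}$, and let $\Z$ arise from $\Y$ by moving the observations at $\varepsilon_je_j$, $j>q$, to $0$. We apply Lemma \ref{split} to the $L=q+1$ points $0,\varepsilon_1e_1,\dots,\varepsilon_qe_q$, with $v_1=\varepsilon_qe_q$ and $\eta=\varepsilon_{q+1}$. A point with at least $\kappa$ observations is $0$ if $q=1$, and $e_1$ otherwise. We obtain $\X\in\Cl_\kappa$ with $d(\X,\Y)\le2\varepsilon_{q+1}$ and $\D_{f+1}(\X)\subseteq\{x:|x_q|\le\varepsilon_{q+1}\}$. By \eqref{scales},
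\[
|y_q|<\frac{\varepsilon_q}{2p},\qquad q=1,\dots,p .
\]

Next apply Lemma \ref{split} to $\Y$ itself, with $L=p+1$, $v_1=0$ and $\eta=\varepsilon_{p+1}$. By \eqref{scales}, there is a point $x\in\conv\{\varepsilon_1e_1,\dots,\varepsilon_pe_p\}$ with $\|x-T(\Y)\|<\varepsilon_p/(2p)$. Then $|x_q|<\varepsilon_q/p$ for all $q$, contradicting $\sum_q x_q/\varepsilon_q=1$.

\medskip
{\bf(III)} \emph{$T$ is arbitrary, and $f=k_3(\kappa)$.} Let $L$ attain the minimum defining $k_3(\kappa)$, and put $M=(p+2-L)f$. Then $\kappa\le M$ and $2\kappa\le n\le LM$. So there is a data set $\Y$ on the $L$ points $0,e_1,\dots,e_{L-1}$ with at most $M$ observations at each point and at least $\kappa$ at each of two of them.

Consider the $L$ convex hulls obtained by leaving out one of these points. They are compact and have no common point. Hence there is $c\in(0,1)$ such that every point of $\R^p$ has distance at least $c$ from one of them. Given $\delta$, choose such a hull for $T(\Y,\delta)$. Apply Lemma \ref{split} to $\Y$, with $v_1$ the point left out and $\eta=\min\{\delta,c/2\}$. This gives $\omega(\delta)\ge c/2$ for every $\delta>0$.
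\end{proof}

\noindent{\bf Remarks}

\smallskip\noindent
{\bf(i)} In part (III) the recorded coordinates are $0$ or $1$. For small $\eta$ they are exactly what one obtains by rounding $\X$ to a prescribed number of decimals. So the bound $k_3(\kappa)$ also holds when rounding is the only source of error. Nor does it help to require that $\Y$ be in general position: in that part one may replace $\Y$ by any data set within $\delta/2$ of it and halve $\eta$.

\smallskip\noindent
{\bf(ii)} The denominator $L(p+2-L)$ is the product of the centerpoint denominators in the complementary dimensions $L-1$ and $p+1-L$. Such products also occur, as performance guarantees, in the lifting algorithm of \citet{MW}.

\smallskip\noindent
{\bf(iii)} \citet{LLZ} single out the case $p=5$, $n=25$, where \eqref{range} gives $5\le\kappa^*\le11$. Here $k_1=1$, $k_2(1)=2$ and $k_3(1)=3$. More generally, when $n\le p(p+1)$, no affine equivariant estimator recovers more depth in the worst case than the sample mean does.

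\section{What does the Tukey median of the recorded data recover?}\label{tukey}

In practice one simply computes $T^*(\Y)$. The next theorem shows that this is optimal among affine equivariant estimators. It also shows that the loss of depth is governed by the dimension of the median region.

We use Helly's theorem in the following form: compact convex sets in an affine space of dimension $q$ have a common point if any $q+1$ or fewer of them do. We also need a cancellation rule, which follows by comparing support functions. If $K$ and $W$ are nonempty, compact and convex, then
\begin{equation}\label{cancel}
z+W\subseteq K+W\quad\Longrightarrow\quad z\in K .
\end{equation}

\begin{theorem}\label{plug}
Let $\X,\Y$ be any data sets with $d(\X,\Y)\le\delta$, let $k,m$ be positive integers, and let $y\in\D_m(\Y)$. Then $\dist(y,\D_k(\X))\le\delta$ under either of the following conditions.
\begin{enumerate}
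\item[(i)] $k\le\lceil m/p\rceil$ and $k\le\kappa^*(\X)$.
\item[(ii)] For some $1\le q\le p$, the region $\D_m(\Y)$ contains a $q$-dimensional ball of radius $\delta$ centred at $y$, and $k\le\lceil m/(p+1-q)\rceil$.
\end{enumerate}
In particular, $\dist(T^*(\Y),\D_{k_1}(\X))\le\delta$.
\end{theorem}

\begin{proof}
(i) Apply Helly's theorem to the ball $y+\delta B$ and the hulls $H_A(\X)$ with $|A|\le k-1$. The hulls have a common point because $k\le\kappa^*(\X)$. Given at most $p$ of them, let $U$ be the union of their index sets $A$. Then $|U|\le p(k-1)\le m-1$, so $y\in H_U(\Y)$. By \eqref{move}, the ball meets $H_U(\X)$, which lies in each of the given hulls. Hence the ball meets $\D_k(\X)$.

(ii) Take $y=0$. Write the ball as $W=V\cap\delta B$, where $V$ is a subspace of dimension $q$, and let $\pi$ be the orthogonal projection onto $V$. Given at most $p+1-q$ of the hulls, the union $U$ of their index sets again has $|U|\le m-1$, so $W\subseteq H_U(\Y)$. Put $K=H_U(\X)\cap(V+\delta B)$. By \eqref{move}, each point of $W$ is within $\delta$ of $K$, and so $W\subseteq\pi(K)+W$. By \eqref{cancel}, $0\in\pi(K)$. Thus the given hulls have a common point in $V^\perp\cap\delta B$. Helly's theorem in $V^\perp$ shows that all the hulls do.

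The last assertion is (i) with $m=\lceil n/(p+1)\rceil$.
\end{proof}

Let $q=\dim\M(\Y)$. The centroid $T^*(\Y)$ lies in the relative interior of $\M(\Y)$, so (ii) applies for small $\delta$ when $q\ge1$. In particular, no depth is lost when $\M(\Y)$ contains a full-dimensional ball of radius $\delta$ around $T^*(\Y)$. This condition can be checked from the recorded data.

The divisor $p+1-q$ cannot be improved. If $\Y$ consists of $q+1$ affinely independent clusters of size $m$, then $\M(\Y)=\D_m(\Y)$ is the simplex they span, and Lemma \ref{split} applies with $L=q+1$, $\kappa=1$ and $f=\lceil m/(p+1-q)\rceil$.

\section{Can other estimators recover more?}\label{better}

They can, and the remaining bounds of Theorem \ref{neg} are attained with an error proportional to $\delta$. Neither general position nor boundedness of the data is needed.

\begin{theorem}\label{pos}
\begin{enumerate}
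\item[(i)] For each integer $1\le\kappa\le n$ there is an estimator $T_2$, depending on $\kappa$ but not on $\delta$, such that
\begin{equation}\label{T2}
\dist\big(T_2(\Y),\D_{k_2(\kappa)}(\X)\big)\le9^p\,d(\X,\Y)
\end{equation}
for all $\Y$ and all $\X$ with $\kappa^*(\X)\ge\kappa$.
\item[(ii)] There is an estimator $T_3$ such that
\begin{equation}\label{T3}
\dist\big(T_3(\Y,\delta),\D_{k_3(\kappa^*(\X))}(\X)\big)\le2\cdot9^p\,\delta
\end{equation}
for all $\delta>0$ and all $\X,\Y$ with $d(\X,\Y)\le\delta$.
\end{enumerate}
Together with Theorems \ref{neg} and \ref{plug}, this shows that for $1\le\kappa\le\lfloor(n-p+2)/2\rfloor$ the largest depths recoverable on $\Cl_\kappa$ in the three classes are exactly $k_1$, $k_2(\kappa)$ and $k_3(\kappa)$.
\end{theorem}

We must find one point near the depth regions of all data sets compatible with $\Y$. Helly's theorem reduces this to $L\le p+1$ data sets, and then to at most $p$ hulls from each. That count leads only to $k_1$. The next theorem says that the two numbers need not be large together. At the price of a constant factor in the distance, the more data sets are involved, the fewer hulls are needed from each.

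Let $I$ be any nonempty index set. For $b\in I$, let $\F_b$ be a finite nonempty family of compact convex sets in $\R^p$, and let $\delta_b>0$ be a weight. A \emph{system} $\Sy=(\Sy_b)_{b\in J}$ consists of a set $J\subseteq I$ with $1\le|J|\le p+1$ and nonempty subfamilies $\Sy_b\subseteq\F_b$. Its \emph{radius} is
\[
r(\Sy)=\min_{y\in\R^p}\ \max_{b\in J}\ \frac{\dist(y,\bigcap\Sy_b)}{\delta_b}.
\]
The \emph{quota} of $b$ in $J$ is
\[
\nu_b(J)=p+1-\min\big\{|J|-1,\ \#\{c\in J:\delta_c\ge\delta_b\}\big\}\ \ge1 .
\]
We call the system \emph{small} if $|\Sy_b|\le\nu_b(J)$ for all $b\in J$.

\begin{theorem}\label{helly}
If every small system has radius at most $1$, then there is a point $y$ with
\[
\dist\Big(y,\bigcap\F_b\Big)\le9^p\delta_b\qquad\text{for all }b\in I .
\]
\end{theorem}

\begin{proof}
For $|J|=1$ the quota is $p+1$. So the hypothesis and Helly's theorem give $\bigcap\F_b\ne\emptyset$ for every $b$, and all systems with $|J|=1$ have radius $0$. For a general system, let $m$ be the number of subfamilies that exceed their quota. If $m=0$, the radius is at most $1$. We prove by induction on $|J|+m$ that
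\begin{equation}\label{ind}
r(\Sy)\le3^{|J|+m-2}\qquad\text{whenever }|J|\ge2\text{ and }m\ge1 .
\end{equation}
Since $m\le|J|\le p+1$, this shows that any $p+1$ or fewer of the sets $\bigcap\F_b+9^p\delta_bB$ intersect. The theorem then follows from Helly's theorem.

Fix a system as in \eqref{ind}. Put $R=3^{|J|+m-3}\ge1$ and $Q_c=\bigcap\Sy_c$, and fix $b\in J$ with $|\Sy_b|>\nu_b(J)$. Deleting an index from $J$ does not decrease the quota of any other index. By the induction hypothesis and the two cases already settled, each of the following operations therefore produces a system of radius at most $R$:
\begin{enumerate}
\item[(a)] deleting one index from $J$;
\item[(b)] replacing $\Sy_b$ by a subfamily with $\nu_b(J)$ members.
\end{enumerate}
Suppose that $r(\Sy)>3R$. We derive a contradiction in three steps.

\medskip
{\bf(S1)} \emph{There are affine functions $\ell_c$ and numbers $\lambda_c>0$, $c\in J$, with $\sum_c\lambda_c=1$, such that}
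\begin{equation}\label{cert}
\ell_c\le0\text{ on }Q_c,\qquad
|\ell_c(x)-\ell_c(x')|\le\frac{\|x-x'\|}{\delta_c},\qquad
\sum_{c\in J}\lambda_c\ell_c\equiv\rho>3R .
\end{equation}
Indeed, the sets $Q_c+3R\delta_cB$ have no common point. Their product, which is compact and convex, can therefore be strictly separated from the diagonal of $(\R^p)^J$. This gives vectors $u_c$ with
\[
\sum_cu_c=0,\qquad\sum_c\big(\beta_c+3R\delta_c\|u_c\|\big)<0,\qquad\text{where }\beta_c=\max_{x\in Q_c}u_c^\top x .
\]
No $u_c$ vanishes. Otherwise the sets $Q_a+3R\delta_aB$ with $a\ne c$ would already have no common point, contrary to (a). Rescale the vectors by a common positive factor so that the numbers $\lambda_c=\delta_c\|u_c\|$ add up to $1$. Then $\ell_c(x)=(u_c^\top x-\beta_c)/\lambda_c$ satisfies \eqref{cert}.

\medskip
{\bf(S2)} \emph{We construct an affine subspace that misses $Q_b$.} Let
\[
E=
\begin{cases}
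J\setminus\{b\}, & \text{if }\delta_b=\min_{c\in J}\delta_c,\\
\{c\in J:\delta_c\ge\delta_b\}, & \text{otherwise}.
\end{cases}
\]
In both cases $E$ is a nonempty proper subset of $J$, we have $\delta_c\ge\delta_b$ for $c\in E$, and $\nu_b(J)=p+1-|E|$. Put $\ell_E=(\ell_c)_{c\in E}$ and
\[
\Pi=\{x:\ell_c(x)=2R\text{ for all }c\in E\}.
\]
On $\Pi$ we have $\ell_b>0$. This is clear if $b\in E$, and otherwise $\lambda_b\ell_b=\rho-2R(1-\lambda_b)>0$ on $\Pi$. Hence $\Pi\cap Q_b=\emptyset$.

\medskip
{\bf(S3)} \emph{Any $\nu_b(J)$ members of $\Sy_b$ have a common point in $\Pi$.} Let $Q'\supseteq Q_b$ be their intersection. For $c\ne b$, let $w_c$ be a point that attains the radius of the system with $c$ deleted. Let $w_b$ attain the radius of the system in which $\Sy_b$ is replaced by the chosen members. By (a), (b) and \eqref{cert}, for every $c\in J$,
\begin{equation}\label{w}
\dist(w_c,Q')\le R\delta_b,\qquad\ell_a(w_c)\le R\quad\text{for all }a\in J\setminus\{c\}.
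\end{equation}

Write $\ell=(\ell_c)_{c\in J}$. We claim that every $s\in\R^J$ with $\lambda^\top s=\rho$ and all $s_a\ge R$ lies in the convex hull of the vectors $\ell(w_c)$. If not, some $g\in\R^J$ satisfies $g^\top s>g^\top\ell(w_c)$ for all $c$. Subtracting a multiple of $\lambda$ from $g$ preserves these inequalities, because $\lambda^\top\ell(w_c)=\rho$. So we may assume that all $g_a\le0$ and that $g_c=0$ for some $c$. For this $c$, \eqref{w} gives
\[
g^\top s\le R\sum_ag_a\le g^\top\ell(w_c),
\]
a contradiction. This proves the claim.

Since $\rho>3R$, every point of the cube $[R,3R]^E$ extends to such a vector $s$: give the coordinates in $J\setminus E$ the common value for which $\lambda^\top s=\rho$. Using \eqref{w}, the convexity of $Q'$, and $\delta_c\ge\delta_b$ for $c\in E$, we obtain
\[
[R,3R]^E\ \subseteq\ \ell_E\big(\conv\{w_c:c\in J\}\big)\ \subseteq\ \ell_E(Q'+R\delta_bB)\ \subseteq\ \ell_E(Q')+[-R,R]^E .
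\]
By \eqref{cancel}, $(2R,\dots,2R)\in\ell_E(Q')$. That is, $Q'$ meets $\Pi$.

\medskip
The last display also shows that the affine map $\ell_E$ is onto, so $\dim\Pi=p-|E|=\nu_b(J)-1$. By (S3) and Helly's theorem in $\Pi$, the set $Q_b$ meets $\Pi$. This contradicts (S2) and proves \eqref{ind}.
\end{proof}

To apply the theorem we count the sets in a small system with $|J|=L$. List $J$ in order of nonincreasing weight. The $i$-th index has quota at most $p+1-\min\{i,L-1\}$, so
\begin{equation}\label{count}
\sum_{b\in J}|\Sy_b|\le1+\sum_{i=1}^L(p+1-i)\le\frac{p^2+p+2}{2}.
\end{equation}
If all weights are equal, every quota is $p+2-L$, and the total is at most $\lfloor(p+2)^2/4\rfloor$.

\begin{proof}[Proof of Theorem \ref{pos}]
Fix $\Y$.

(i) First let $k=k_2(\kappa)=\lceil\kappa/p\rceil$. By \eqref{rep} and compactness, the data sets with $\kappa^*\ge\kappa$ form a nonempty closed set. Let $\X^0$ be a member nearest to $\Y$. Every member $\X$ satisfies $d(\X,\X^0)\le2d(\X,\Y)$. Theorem \ref{plug}(i) with $m=\kappa$ shows that $T^*(\X^0)$ is within $2d(\X,\Y)$ of $\D_k(\X)$.

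Otherwise $k=k_2(\kappa)=\lceil2n/(p^2+p+2)\rceil$. Let $I$ consist of all pairs $b=(\X^b,\delta_b)$ with $\delta_b>0$ and $d(\X^b,\Y)\le\delta_b$. Put
\[
\F_b=\{H_A(\X^b):|A|\le k-1\}.
\]
By \eqref{count}, the hulls of a small system together omit at most $(k-1)(p^2+p+2)/2<n$ indices. If $i$ is an index that none of them omits, then $X_i^b\in\bigcap\Sy_b$ and $\|Y_i-X_i^b\|\le\delta_b$ for all $b\in J$. So the radius is at most $1$. Theorem \ref{helly} gives a point within $9^p\delta_b$ of $\D_k(\X^b)$ for all $b\in I$. Letting $\delta_b$ decrease to $d(\X^b,\Y)$ gives \eqref{T2}.

(ii) Let $(\X^b)_{b\in I}$ be all data sets within $\delta$ of $\Y$, each with weight $2\delta$. Put
\[
k^b=k_3(\kappa^*(\X^b)),\qquad\F_b=\{H_A(\X^b):|A|\le k^b-1\}.
\]
The term $L=p+1$ in the definition of $k_3$ and the centerpoint theorem show that $k^b\le\kappa^*(\X^b)$. So systems with $|J|=1$ have radius $0$.

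Consider a small system with $|J|=L\ge2$. Choose $a\in J$ maximizing $\kappa^*(\X^a)$, and let $U_b$ be the union of the index sets omitted by the hulls in $\Sy_b$. Then $H_{U_b}(\X^b)\subseteq\bigcap\Sy_b$ and
\[
|U_b|\le(p+2-L)(k^b-1)<\max\{\kappa^*(\X^a),\,n/L\},\qquad b\in J .
\]
If the maximum is $n/L$, some index $i$ belongs to no $U_b$, and $Y_i$ is within $\delta$ of every $\bigcap\Sy_b$. Otherwise $T^*(\X^a)\in H_{U_b}(\X^a)$ for every $b\in J$, and by \eqref{move} this point is within $2\delta$ of every $\bigcap\Sy_b$. In both cases the radius is at most $1$, and Theorem \ref{helly} gives \eqref{T3}.

The final assertion follows because $k_3$ is nondecreasing.
\end{proof}

\noindent{\bf Remarks}

\smallskip\noindent
{\bf(i)} For given $\Y$, the points that satisfy \eqref{T2} for all admissible $\X$ form a nonempty compact convex set, and the same is true of \eqref{T3}. As with the Tukey median, one may take the centroid. The resulting estimators are permutation invariant and equivariant under translations, orthogonal maps and changes of scale, with $\delta$ rescaled accordingly. Note that $T_3$ is optimal on all the classes $\Cl_\kappa$ at once.

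\smallskip\noindent
{\bf(ii)} Theorem \ref{helly} shows that it suffices to test systems with at most $(p^2+p+2)/2$ sets in total, or $\lfloor(p+2)^2/4\rfloor$ sets if the weights are equal. Neither number can be lowered, whatever function of $p$ replaces $9^p$. Otherwise the common index argument above would contradict Theorem \ref{neg} for $\kappa=1$ and large $n$.

\smallskip\noindent
{\bf(iii)} For $p=5$ and $n=1000$, the range \eqref{range} is $167\le\kappa^*\le498$. The three recoverable depths are $34$, $63$ and $84$ for $\kappa=167$. They are $34$, $100$ and $100$ for $\kappa=498$.

\medskip
Although the conditions \eqref{T2} and \eqref{T3} involve infinitely many data sets, the depths in the table of Section 1 can be attained by a finite computation.

\begin{proposition}\label{alg}
Fix $p$, and let $\Y$ and $\delta$ be rational. A point with algebraic coordinates that satisfies \eqref{T2} with $\kappa=1$ can be computed in time polynomial in the length of the input. The same holds for \eqref{T3} with $k_3(1)$ in place of $k_3(\kappa^*(\X))$.
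\end{proposition}

\begin{proof}
Let $k$ be the depth and $C$ the constant in question. In the first problem, $\delta$ is a variable ranging over $(0,\infty)$. The region $\D_k(\X)$ is the intersection of the closed halfspaces that miss at most $k-1$ observations. By Helly's theorem, a point $y$ fails the requirement exactly when there are closed halfspaces $G_0,\dots,G_p$, and an admissible $\delta$, such that
\begin{enumerate}
\item[(a)] $G_0\cap\dots\cap G_p$ misses $y+C\delta B$, and
\item[(b)] each $Y_i$ can be moved by at most $\delta$ so that every $G_j$ misses at most $k-1$ of the moved points.
\end{enumerate}
For $S\subseteq\{0,\dots,p\}$, consider the statement that some point within $\delta$ of $Y_i$ lies outside exactly the $G_j$ with $j\in S$. By quantifier elimination, this statement and (a) are decided by the signs of polynomials whose number and degrees depend only on $p$. Given the truth values for all $i$ and $S$, condition (b) is decided by dynamic programming over $i$, keeping the $p+1$ counts of missed points.

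In total there are $O(n)$ polynomials in a fixed number of variables, namely $y$, $\delta$ and the coefficients of the $G_j$. A cylindrical algebraic decomposition for them, with sample points and with the coordinates of $y$ as the first variables, is computed in polynomial time \citep{Col}. Return the sample point of a cell of $\R^p$ above which no cell satisfies both (a) and (b). Such a cell exists by Theorem \ref{pos}.
\end{proof}

\section{Concluding remarks}\label{end}

The interval \eqref{range} describes how deep a point can be when the data are known exactly. We have determined, for every lower bound on $\kappa^*$ in that interval, how much depth can be recovered when the data carry small errors. The Tukey median is the best affine equivariant estimator for this purpose. In every dimension $p\ge2$ and for large $n$, estimators that are equivariant only under similarities recover more.

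These are worst-case results, and the unfavourable data sets in Section \ref{upper} are nearly degenerate. When the recorded median region is thick compared with $\delta$, Theorem \ref{plug}(ii) certifies that nothing is lost.

Two questions remain open. We do not know whether the factor $9^p$ can be replaced by a polynomial in $p$ at the optimal depths. Also, Proposition \ref{alg} is of theoretical interest only, and a practical algorithm for $T_2$ or $T_3$ is still to be found.

\end{document}
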